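\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{viability}{Viability theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diver}{div}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\frenchspacing

\title[Motion under the generalized dry friction]
{An elementary proof of uniqueness of the motion \\ under the generalized dry friction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A system of linear oscillators damped by the generalized dry friction is considered.
A short proof is given of the result of Ovseevich and Fedorov that this control defines a continuous semiflow, which yields renormalized solutions of the transport equation.
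The switching surface is shown to be a log-Lipschitz graph, and a scalar comparison then gives forward uniqueness of every trajectory.
Uniqueness for the transport equation is proved under a viscosity condition on the switching surface.
An example shows that it fails if the equation is understood only in the sense of distributions.
\end{abstract}

\maketitle

\section*{Introduction}

This note concerns the main theorem of A.~Ovseevich and A.~Fedorov \cite[Theorem~2]{OF} on the damping of linear oscillators by a discontinuous feedback, the generalized dry friction.
The theorem asserts that the closed-loop system has a continuous semiflow, and that composition with the semiflow gives the unique renormalized solution of the associated transport equation.

The original proof extracts the semiflow from gradient estimates for the transport equation.
We compare two trajectories directly instead.
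The control acts along one fixed direction and always pushes towards the switching surface, which is a graph over the transverse hyperplane.
So it can drive two trajectories apart only while their separation in this direction is at most the difference between the heights of the graph under them.
A modulus of continuity of the graph is then all that is needed.

One point of the statement requires care.
Weak solutions are not defined in \cite{OF}, and if they are taken to be merely distributional, then the uniqueness clause is false (Proposition~\ref{example}).
We prove this clause with the equation imposed on the switching surface as well, in the viscosity sense; discontinuous solutions are included by passing to pointwise limits.
All other assertions are proved as stated.
We also show that the system has no forward trajectories besides those of the semiflow.

\section{Problem statement and background}

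Consider $N\geq1$ oscillators with frequencies $\omega_i>0$ and a common control $|u|\leq1$.
After the $i$th position is multiplied by $\omega_i$, the equations read
$$
	\dot x_i=\omega_iy_i,\qquad \dot y_i=-\omega_ix_i+u,\qquad i=1,\dots,N.
$$
We abbreviate them to $\dot x=Ax+Bu$, where $x\in\R^{2N}$ and $B=(0,1,\dots,0,1)$.
Resonances are allowed.
Write a momentum as $p=(p_1,\dots,p_N)$ with $p_i\in\R^2=\mathbb{C}$, and put
\begin{equation}\label{H}
	H(p)=\int_{\mathcal T}\Bigl|\sum_{i=1}^Nz_i\cos\varphi_i\Bigr|\,d\varphi,\qquad z_i=|p_i|,
\end{equation}
where $d\varphi$ is the uniform probability measure on the torus $\mathcal T=(\R/2\pi\mathbb Z)^N$.
This is the support function of a symmetric convex body $\Omega$, which in the nonresonant case is the limit shape of the reachable sets \cite{OF}.
Let $\rho$ be the norm with unit ball $\Omega$.
The generalized dry friction is the feedback $u(x)$ in the differential inclusion
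\begin{equation}\label{incl}
	\dot x\in b(x)=Ax+Bu(x),\qquad u(x)=-\sign\langle B,\nabla\rho(x)\rangle.
\end{equation}
Here $\sign0=[-1,1]$ and $u(0)=[-1,1]$; differentiability of $\rho$ outside zero is checked below.
A solution is a locally absolutely continuous curve that satisfies \eqref{incl} for almost all $t$.
The set $\Sigma$ where $u$ is multivalued is the \emph{switching surface}.

The only earlier proof of the theorem known to us is the one in \cite{OF} and in the longer paper \cite{FO}.
It regularizes \eqref{incl} with two parameters and puts it in gradient form by means of the Hessians of $H$ and $\rho$.
It then differentiates the transport equation, combines two differential inequalities for the derivatives, and treats the origin separately.
For renormalization and uniqueness it refers to the techniques of DiPerna and Lions \cite{DL}.
The proof below uses neither second derivatives of $H$ and $\rho$ nor the DiPerna--Lions theory.

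The closest general theory is that of one-sided Lipschitz fields.
For these, forward uniqueness of trajectories is classical \cite[\S10]{Fil}.
Bouchut, James, and Mancini \cite{BJM} describe the nonuniqueness of Lipschitz solutions of the transport equation, and Lions and Seeger \cite{LS} single out the solution given by the flow as the viscosity solution.
Our example and our choice of the class of solutions follow these two papers, but we use no one-sided Lipschitz condition.

\section{Switching surface of the control}

Put $\mu(r)=r\log(e+1/r)$ and $\mu(0)=0$.
This function is increasing, $\mu(r)\geq r$, and $\mu(kr)\leq k\mu(r)$ for $k\geq1$.
The letters $c$ and $C$ denote positive constants, and $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{support}
	The function $H$ is convex and is differentiable outside zero. For unit vectors $p$ and $q$,
	\begin{align}
		\langle\nabla H(p)-\nabla H(q),p-q\rangle&\geq c|p-q|^2,\label{lower}\\
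		|\nabla H(p)-\nabla H(q)|&\leq C\mu(|p-q|).\label{upper}
	\end{align}
\end{lemma}

\begin{proof}
The substitution $w_i=\cos\varphi_i$ turns \eqref{H} into the integral of $|\langle z,w\rangle|$ over the cube $[-1,1]^N$ with density $\pi^{-N}\prod(1-w_i^2)^{-1/2}$.
Split off from this density the constant $\pi^{-N}$ on the ball $|w|\leq1$.
By rotation invariance, this part contributes $c|z|=c|p|$.
The remaining density is nonnegative and even in each $w_i$.
Its contribution is thus convex in $z$ and even in each $z_i$, hence nondecreasing in each $z_i\geq0$, and hence convex in $p$.
So $H(p)-c|p|$ is convex, which gives \eqref{lower} once $H$ is known to be differentiable.

Next, put $S(p)=\sum_jp_je^{\mathrm i\varphi_j}$, so that $H(p)=\int|\operatorname{Re}S(p)|\,d\varphi$.
Averaging over a common shift of all the angles, we get
\begin{equation}\label{walk}
	H(p)=\frac2\pi\int_{\mathcal T}|S(p)|\,d\varphi.
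\end{equation}
If $|p|=1$, then $|p_k|\geq N^{-1/2}$ for some $k$.
The component of $S(p)$ orthogonal to the sum of the terms with $j\neq k$ gives
$$
	|S(p)|\geq N^{-1/2}|\sin(\varphi_k-\theta_0)|,
$$
where $\theta_0$ does not depend on $\varphi_k$.
In particular, $S(p)\neq0$ almost everywhere, and \eqref{walk} can be differentiated under the integral sign by dominated convergence.
The unit vectors $S(p)/|S(p)|$ and $S(q)/|S(q)|$ differ by at most $2\min\{1,|S(p-q)|/|S(p)|\}$.
Therefore
\[
	|\nabla H(p)-\nabla H(q)|\leq C\int_0^{2\pi}\min\Bigl\{1,\frac{|p-q|}{|\sin\theta|}\Bigr\}\,d\theta\leq C\mu(|p-q|).\qedhere
\]
\end{proof}

Both representations of $H$ are known: the integral over the cube appears in \cite{FO}, and the integral in \eqref{walk} is the mean distance in Pearson's planar random walk.

Recall that the subdifferential of $H$ at $p\neq0$ is the set of points of $\Omega$ at which $p$ is an outer normal.
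By the lemma, it is the single point $\nabla H(p)$, and distinct unit normals give distinct points.
Thus $\partial\Omega$ contains no segments, and $\rho$ is differentiable outside zero.

Write $x=a+sB$, where $a\perp B$.
The convex function $s\mapsto\rho(a+sB)$ has a unique minimum point $\sigma(a)$, because $\partial\Omega$ contains no segments.
Hence $\Sigma$ is the graph of $\sigma$, and
\begin{equation}\label{relay}
	u(x)=-\sign\bigl(s-\sigma(a)\bigr).
\end{equation}

\begin{lemma}\label{graph}
	On every bounded subset of $B^\perp$ we have $|\sigma(a)-\sigma(\tilde a)|\leq L\mu(|a-\tilde a|)$ with some constant $L$.
\end{lemma}

\begin{proof}
First let $a$ and $\tilde a$ be unit vectors for the quotient norm $\min_s\rho(a+sB)$.
The points $x,\tilde x\in\Sigma$ over them lie on $\partial\Omega$, and the unit normals $p,\tilde p$ at these points are orthogonal to $B$.
By \eqref{lower},
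$$
	c|p-\tilde p|^2\leq\langle x-\tilde x,p-\tilde p\rangle=\langle a-\tilde a,p-\tilde p\rangle.
$$
So $|p-\tilde p|\leq C|a-\tilde a|$, and \eqref{upper} gives $|\sigma(a)-\sigma(\tilde a)|\leq|x-\tilde x|\leq C\mu(|a-\tilde a|)$.

The general case follows by homogeneity.
Let $0\leq r\leq\tilde r\leq R$ and $d=|ra-\tilde r\tilde a|>0$.
Then $\tilde r-r\leq Cd$ and $r|a-\tilde a|\leq Cd$, whence
\begin{align*}
	|\sigma(ra)-\sigma(\tilde r\tilde a)|&\leq r|\sigma(a)-\sigma(\tilde a)|+(\tilde r-r)|\sigma(\tilde a)|\\
	&\leq Cd\log(e+r/d)+Cd\leq L\mu(d).\qedhere
\end{align*}
\end{proof}

Geometrically, $\Sigma\cap\partial\Omega$ is the shadow boundary of $\Omega$ in the direction $B$.
A similar result, H\"older regularity of shadow boundaries of uniformly convex $C^{1,\alpha}$ bodies, is due to Indrei and Nurbekyan \cite[Theorem~2.5]{IN}.

Note that for $N\geq2$ the bound \eqref{upper} cannot be replaced by a Lipschitz one.
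At $z=(z_1,1,0,\dots,0)$, formula \eqref{walk} gives
$$
	\frac{\partial^2H}{\partial z_1^2}=\frac1{\pi^2}\int_0^{2\pi}\frac{\sin^2\theta\,d\theta}{|z_1+e^{\mathrm i\theta}|^3}\to\infty\quad\mbox{as }z_1\to1.
$$
The proof in \cite{OF} treats the Hessian of $H$ as locally Lipschitz outside zero, so it needs a further argument near such points.

\section{Motion and the transport equation}

\subsection{Notions of solution}

The Cauchy problem associated with \eqref{incl} is
\begin{equation}\label{transport}
	\partial_tv=\langle b,\nabla v\rangle,\qquad v(x,0)=v_0(x),\qquad t\geq0.
\end{equation}
The graph $\Sigma$ is closed and has Lebesgue measure zero.
By \eqref{relay}, $\nu=-\diver b$ is the locally finite measure $\partial_s\sign(s-\sigma(a))$, which is carried by $\Sigma$.
As usual, the right-hand side of \eqref{transport} is read as $\diver(bv)-v\diver b$.
Since $\nu$ is singular, we work with everywhere defined Borel functions.

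\begin{definition}\label{weakdef}
	A bounded Borel function $v$ with $v(\cdot,0)=v_0$ is a \emph{weak solution} of \eqref{transport} if
	\begin{equation}\label{weak}
		\int v_0\,\psi(x,0)\,dx+\iint v\,\bigl(\partial_t\psi-\langle b,\nabla\psi\rangle\bigr)\,dx\,dt+\iint v\psi\,d\nu\,dt=0
	\end{equation}
	for all $\psi\in C_c^\infty(\R^{2N}\times[0,\infty))$.
	It is \emph{renormalized} if $\beta(v)$ is a weak solution with initial value $\beta(v_0)$ for every smooth $\beta:\R\to\R$.
\end{definition}

Identity \eqref{weak} ignores the values of $b$ on $\Sigma$, where trajectories can spend positive time.
There equation \eqref{transport}, with $\sign0=[-1,1]$, says that $|\partial_tv-\langle Ax,\nabla v\rangle|\leq|\langle B,\nabla v\rangle|$.
Its viscosity form is the requirement that, for each choice of sign,
\begin{equation}\label{visc}
	\pm\bigl(\partial_t\psi-\langle Ax,\nabla\psi\rangle\bigr)\leq|\langle B,\nabla\psi\rangle|\quad\mbox{at }(x,t)
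\end{equation}
whenever $\psi$ is smooth, $x\in\Sigma$, $t>0$, and $\pm(v-\psi)$ has a local maximum in $\R^{2N+1}$ at $(x,t)$.

\begin{definition}\label{admdef}
	The \emph{admissible} solutions form the smallest class that contains the continuous weak solutions satisfying \eqref{visc} and is closed under pointwise limits of uniformly bounded sequences.
\end{definition}

Admissible solutions are weak solutions by dominated convergence.
We quote one standard fact \cite[Chap.~4, Theorem~6.1]{CLSW}.
It holds whether or not trajectories are unique, and we need it only for the uniqueness of $v$.

\begin{viability}
	Let $F$ be a set-valued map on $\R^m$ with closed graph, nonempty compact convex values, and at most linear growth.
	Let $w$ be continuous on an open set $O$.
	Suppose that $\min_{f\in F(y)}\langle f,\nabla\psi(y)\rangle\leq0$ whenever $\psi$ is smooth and $w-\psi$ has a local minimum at $y\in O$.
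	Then each $y_0\in O$ is the initial point of a solution of $\dot y\in F(y)$ along which $w\leq w(y_0)$ until it leaves $O$.
\end{viability}

\subsection{Existence and uniqueness of the motion}

\begin{theorem}\label{main}
	Let $N\geq1$ and $\omega_1,\dots,\omega_N>0$ be arbitrary.
	\begin{enumerate}
		\item[(i)] For every initial point $x$, inclusion \eqref{incl} has exactly one solution $\phi_t(x)$, $t\geq0$.
		The maps $\phi_t$ form a semiflow, which is continuous in $(x,t)$.
		\item[(ii)] For every bounded Borel function $v_0$, the function $v(x,t)=v_0(\phi_t(x))$ is a renormalized solution of \eqref{transport}.
		\item[(iii)] This solution is admissible, and it is the only admissible solution with initial value $v_0$.
	\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x=a+sB$ and $\tilde x=\tilde a+\tilde sB$ be solutions on $[0,T]$ with controls $u$ and $\tilde u$.
Suppose that they start in a fixed ball, at distance at most $\varepsilon\in(0,1]$ from each other.
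By linear growth they stay in a larger fixed ball, where Lemma~\ref{graph} applies.
Put
$$
	\alpha(t)=(1+\|A\|)\Bigl(\varepsilon+\int_0^t|x-\tilde x|\,dt'\Bigr).
$$
Project the equations on $B^\perp$ and on $B$.
The control enters only the second projection, so
$$
	|a-\tilde a|\leq\alpha,\qquad\frac d{dt}(s-\tilde s)\leq\dot\alpha+u-\tilde u.
$$
Whenever $s-\tilde s>L\mu(\alpha)$, we have $s-\sigma(a)>\tilde s-\sigma(\tilde a)$, and so $u\leq\tilde u$ by \eqref{relay}.
Thus the absolutely continuous function $s-\tilde s-\alpha-L\mu(\alpha)$ has nonpositive derivative almost everywhere on the set where it is positive.
It is negative at $t=0$, so it never becomes positive.
Exchanging the two solutions, we obtain $|s-\tilde s|\leq\alpha+L\mu(\alpha)$.
Therefore
$$
	|x-\tilde x|\leq C\mu(\alpha),\qquad\dot\alpha\leq C\mu(\alpha).
$$
For $\ell=\log(e+1/\alpha)$ the last inequality gives $\dot\ell\geq-C\ell$, so $\ell(t)\geq\gamma\ell(0)$ with $\gamma=e^{-CT}$.
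As $\alpha$ is bounded, it follows that $\alpha\leq C\varepsilon^\gamma$ and
\begin{equation}\label{holder}
	|x(t)-\tilde x(t)|\leq C\mu(\varepsilon^\gamma),\qquad0\leq t\leq T.
\end{equation}
This proves uniqueness and continuous dependence on the initial point.

Existence is the usual compactness argument \cite{Fil}.
Let $u_n$ be smooth functions with $|u_n|\leq1$ that converge to $u$ locally uniformly outside $\Sigma$, for instance mollifications of $u$.
Let $\phi^n_t$ be the flow of $b_n=Ax+Bu_n$, and let $x_n\to x$.
Along a subsequence, the curves $\phi_t^n(x_n)$ converge locally uniformly and their controls converge weakly-$*$ in $L^\infty$.
The limit control takes values in $[-1,1]$, and it agrees with the feedback $u$ at almost all times when the limit curve is outside $\Sigma$.
So the limit curve solves \eqref{incl}.
The semigroup property follows from uniqueness, and joint continuity from \eqref{holder}.
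Uniqueness also shows that the whole sequence converges.
Since $x_n\to x$ was arbitrary, $\phi^n\to\phi$ locally uniformly in $(x,t)$.

(ii) Take the mollifications as $u_n$, and let $v_0$ be smooth and bounded.
The classical solution $v_n=v_0\circ\phi_t^n$ satisfies \eqref{weak} with $b_n$ in place of $b$ and with the mollification $\nu_n=-\diver b_n$ in place of $\nu$.
Here $v_n\to v$ locally uniformly, $b_n\to b$ in $L^1_{\rm loc}$, and $\nu_n\to\nu$ weakly as locally finite measures.
Hence $v$ satisfies \eqref{weak}.
This property of $v_0$ is preserved by bounded pointwise limits, so it holds for all bounded Borel $v_0$.
Applying it to $\beta(v_0)$ shows that $v$ is renormalized.

(iii) Let $v_0$ be continuous and bounded.
We have $v(\phi_r(x),t-r)=v(x,t)$ for $0\leq r\leq t$.
So at a local maximum $(x,t)$ of $\pm(v-\psi)$,
$$
	\pm\bigl(\psi(\phi_r(x),t-r)-\psi(x,t)\bigr)\geq0\quad\mbox{for small }r>0.
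$$
Since $\phi_r(x)=x+r(Ax+B\bar u_r)+o(r)$ with $|\bar u_r|\leq1$, this yields \eqref{visc}.
Thus $v$ is admissible, and bounded pointwise limits extend the conclusion to Borel $v_0$.

Conversely, let $v$ be any continuous weak solution satisfying \eqref{visc}.
Outside $\Sigma$ the field $b$ is locally affine, so there $v$ is constant along the integral curves of $(b,-1)$.
Hence $\partial_t\psi=\langle b,\nabla\psi\rangle$ at local extrema of $v-\psi$ outside $\Sigma$.
Together with \eqref{visc}, this verifies the hypothesis of the viability theorem for $F(x,t)=b(x)\times\{-1\}$, $O=\{t>0\}$, and each of the functions $w=\pm v$.
By (i), the only trajectory of $F$ from $(x,t)$ is $r\mapsto(\phi_r(x),t-r)$.
So $v$ is constant along it, and letting $r\to t$ gives
$$
	v(x,t)=v(\phi_t(x),0).
$$
This identity is preserved by pointwise limits, so it holds for all admissible solutions.
\end{proof}

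The proof also shows that, for smooth $v_0$, the classical solutions of every regularization considered in (i) converge to the admissible solution.
Thus admissibility agrees with the selection by regularization used in \cite{OF}.

The comparison in (i) is modeled on the sup-norm estimate for the one-dimensional Skorokhod problem and the play operator \cite{KP}, and it ends with Osgood's classical argument.
The passage from viscosity inequalities to trajectories of an inclusion in (iii) is the idea behind Subbotin's minimax solutions \cite{Sub}.

\subsection{The need for a condition on the switching surface}

The following example plays no part in the proof of Theorem~\ref{main}.
It shows that ``admissible'' cannot be replaced in (iii) by ``renormalized'' in the sense of Definition~\ref{weakdef}.

\begin{proposition}\label{example}
	For every $N\geq1$, problem \eqref{transport} with $v_0=0$ has a nonzero continuous renormalized solution.
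\end{proposition}

\begin{proof}
Let $p_*=(1,0,\dots,0)\in B^\perp$.
For $p$ near $p_*$ the sum $S(p)$ has no zeros on $\mathcal T$, so $H$ is smooth there.
By \eqref{lower}, $\partial\Omega$ is smooth and positively curved near $\nabla H(p_*)$.
The implicit function theorem shows that $\sigma$ is smooth near the projection of $x_*=\lambda\nabla H(p_*)\in\Sigma$ for each $\lambda>0$.
By homogeneity, the derivative of $s-\sigma(a)$ along $Ax\pm B$ at $x_*$ is $\pm1+O(\lambda)$.
Fix a small $\lambda$.
Then near $x_*$ the field points transversally towards $\Sigma$ from both sides.
The time $\tau(x)$ and the point $P(x)$ at which the trajectory from $x$ first meets $\Sigma$ are therefore Lipschitz in a neighborhood $U$ of $x_*$.

Take a smooth function $\chi$ with $\chi(x_*)=1$, and put
$$
	v(x,t)=\chi(P(x))\max\{t-\tau(x),0\},\qquad0\leq t\leq t_0.
$$
If $t_0$ and the support of $\chi$ are small, then $v$ vanishes for $x$ outside a compact subset of $U$, and we extend it by zero.
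Along trajectories outside $\Sigma$, the point $P$ is constant and $\dot\tau=-1$.
So the Lipschitz function $v$, and with it every $\beta(v)$, satisfies the transport equation almost everywhere, and hence weakly.
By Theorem~\ref{main}(ii), the formula $v(x,t)=v(\phi_{t-t_0}(x),t_0)$ continues it as a renormalized solution to $t>t_0$.
Finally, $v(\cdot,0)=0$, while $v(x_*,t_0)=t_0$.
\end{proof}

On $[0,t_0]$ this solution is Lipschitz, so the example does not depend on how the product $\langle b,\nabla v\rangle$ is defined for rough $v$.

\section*{Conclusion}

Forward uniqueness and continuity of the motion under the generalized dry friction follow from two facts: the control is monotone in the direction in which it acts, and the switching surface is a log-Lipschitz graph in that direction.
The semiflow gives a renormalized solution of the transport equation, which is unique among admissible solutions.

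Estimate \eqref{holder} makes $\phi_t$ locally H\"older continuous on the whole phase space.
Lipschitz continuity away from the origin is asserted in the course of the proof in \cite{OF}, though not in the theorem, and our argument does not decide it.

\begin{thebibliography}{99}

\bibitem{OF}
A.~Ovseevich and A.~Fedorov,
Damping of a system of linear oscillators using the generalized dry friction,
Proc. Steklov Inst. Math. \textbf{293} (2016), Suppl.~1, S156--S165; arXiv:1508.07775.

\bibitem{FO}
A.~Fedorov and A.~Ovseevich,
Asymptotic control theory for a system of linear oscillators,
Mosc. Math. J. \textbf{16} (2016), 561--598; arXiv:1308.6090.

\bibitem{DL}
R.\,J.~DiPerna and P.-L.~Lions,
Ordinary differential equations, transport theory and Sobolev spaces,
Invent. Math. \textbf{98} (1989), 511--547.

\bibitem{Fil}
A.\,F.~Filippov,
\emph{Differential Equations with Discontinuous Righthand Sides},
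Kluwer, 1988.

\bibitem{BJM}
F.~Bouchut, F.~James, and S.~Mancini,
Uniqueness and weak stability for multi-dimensional transport equations with one-sided Lipschitz coefficient,
Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{4} (2005), 1--25; arXiv:math/0403402.

\bibitem{LS}
P.-L.~Lions and B.~Seeger,
Transport equations and flows with one-sided Lipschitz velocity fields,
arXiv:2306.13288.

\bibitem{IN}
E.~Indrei and L.~Nurbekyan,
Regularity of shadows and the geometry of the singular set associated to a Monge--Amp\`ere equation,
arXiv:1311.5865.

\bibitem{CLSW}
F.\,H.~Clarke, Yu.\,S.~Ledyaev, R.\,J.~Stern, and P.\,R.~Wolenski,
\emph{Nonsmooth Analysis and Control Theory},
Springer, 1998.

\bibitem{KP}
M.\,A.~Krasnosel'ski\u{\i} and A.\,V.~Pokrovski\u{\i},
\emph{Systems with Hysteresis},
Springer, 1989.

\bibitem{Sub}
A.\,I.~Subbotin,
\emph{Generalized Solutions of First-Order PDEs: The Dynamical Optimization Perspective},
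Birkh\"auser, 1995.

\end{thebibliography}

\end{document}
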